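\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbbm 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Associated and GARCH processes under heavy tails]{Associated and GARCH processes under heavy tails: a converse to Newman's theorem and confidence intervals without a limit law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_n$ be the partial sums of a stationary associated sequence, for instance of the squares of a GARCH process. No moments are assumed. We prove the converse of Newman's central limit theorem: tightness at scale $\sqrt n$ forces finite variance and summable covariances. Now let the sequence be ergodic and nonconstant, and let $w_n$ be the width of the central $(1-\alpha)$-range of $S_n$, where $0<\alpha\le 1/3$. Then $\limsup w_{2n}/w_n\ge\sqrt2$, with equality exactly when the invariance principle holds for some normalization. If merely $\limsup w_{kn}/w_n<k$ for some $k$, one explicit confidence interval for the mean has asymptotic coverage at least $1-\alpha$ and length of order $w_n/n$, whether or not a limit law exists. For the squares of a GARCH($p,q$) process with finite variance, the invariance principle holds exactly when their marginal law is attracted to the normal law. The interval applies to them under a tail condition on the innovations alone, which is satisfied when these have a fourth moment and which cannot be dropped.
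\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

The variance of a series of returns is commonly estimated by the average of their squares, and the standard model for the returns is the GARCH($p,q$) process \cite{Bo}. It is the stationary solution of
\begin{eqnarray}
&& X_n=\sigma_n\xi_n,\label{eq:1.1}\\
&& \sigma_n^2=a_0+\sum_{i=1}^p a_iX_{n-i}^2+\sum_{j=1}^q b_j\sigma_{n-j}^2,\label{eq:1.2}
\end{eqnarray}
where the innovations $\xi_n$ are i.i.d.\ with mean $0$ and variance $1$, $a_0>0$ and $a_i,b_j\ge0$. Throughout we assume that $\xi_0^2$ is not constant and that
\begin{equation}\label{eq:1.3}
a_1+\dots+a_p+b_1+\dots+b_q<1,
\end{equation}
which is the condition for $\mu=\E X_0^2$ to be finite.

Taberner-Ortiz and Denker \cite{TD} study confidence intervals for $\mu$ when $p=q=1$. They show that the squares $X_n^2$ are associated (see also \cite{GLS}) and obtain asymptotic normality from Newman's theorem. To improve the coverage under heavy tails they read quantiles off shorter stretches of the sample, and they resample with stable variables of an order $\mathfrak p$ chosen by the user. This gives intervals of length of order $n^{1/\mathfrak p-1}$, and in their simulations the appropriate $\mathfrak p$ depends on the innovation law. Two questions arise. Exactly when does the Gaussian theory apply? And is there a single interval of the right length which also works when it does not? We treat both questions for general stationary associated sequences, with partial sums $S_n$.

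Newman \cite{N} proved the central limit theorem for such sequences when the variance is finite and the covariances are summable, and Newman and Wright \cite{NW1} proved the invariance principle. It was conjectured that the central limit theorem survives if $\Var(S_n)/n$ is slowly varying, that is, if
\begin{equation}\label{eq:1.4}
\sqrt{\Var(S_{2n})}\big/\sqrt{\Var(S_n)}\to\sqrt2 .
\end{equation}
Herrndorf \cite{H} and Shashkin \cite{S} gave counterexamples. The criteria of \cite{Bi,Bu} add the uniform integrability of the squared standardized sums, and \cite{DJ,LS} contain sufficient conditions for stable and normal limits when the variance is infinite.

We show that Newman's condition is necessary for a limit theorem at scale $\sqrt n$ (Theorem \ref{theo:2.1}). We then show that the conjecture becomes true for ergodic sequences once the standard deviation is replaced, in (\ref{eq:1.4}) and in the normalization, by the distance between two quantiles. The resulting condition is necessary and sufficient for the invariance principle and involves no moments (Theorem \ref{theo:2.2}).

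Outside the Gaussian case, stable limits for GARCH processes are known under regular variation and mixing conditions \cite{BJMW}, and intervals are usually obtained by subsampling a self-normalized statistic \cite{PR,KW,BTZ}. That method rests on a limit law, or at least on a comparison between the laws at the subsample size and at the full size \cite{RS}. The interval of Theorem \ref{theo:2.3} needs neither. Apart from association and ergodicity, it only asks that multiplying a large sample size by some fixed factor reduces the spread of the sample mean by a fixed proportion. Theorems \ref{theo:2.4} and \ref{theo:2.5} turn these criteria into explicit conditions for GARCH processes of all orders.

The proofs start from one observation. If a sum of associated variables is split into two nondecreasing functions of the summands, then neither piece can be much more spread out than the sum. The results are stated in Section \ref{sec:2}. The limit theorems are proved in Section \ref{sec:3}, the interval is analysed in Section \ref{sec:4}, and GARCH processes are treated in Section \ref{sec:5}. Section \ref{sec:6} contains examples.

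\section{Normal approximation and confidence intervals}\label{sec:2}

Let $(V_n)_{n\in\mathbb Z}$ be a strictly stationary associated sequence (Definition \ref{def:3.1}) and $S_n=V_1+\dots+V_n$. Put
$$\tau^2=\sum_{k\in\mathbb Z}\Cov(V_0,V_k)=\lim_{n\to\infty}\frac{\Var(S_n)}n\in[0,\infty],$$
with $\tau^2=\infty$ if $\E V_0^2=\infty$. Fix $0<\alpha\le1/3$ and let $z$ be the $(1-\alpha/2)$-quantile of the standard normal law. With $Q_n(u)=\inf\{x:\PP(S_n\le x)\ge u\}$ define
$$w_n=Q_n(1-\alpha/2)-Q_n(\alpha/2).$$
If $V_0$ is integrable we write
$$\mu=\E V_0,\qquad \delta_n=\E|S_n-n\mu|.$$
Then $w_n/n$ is the length of the equal-tailed confidence interval that one would use if the law of $S_n-n\mu$ were known.

\begin{theorem}\label{theo:2.1}
Let $(V_n)$ be stationary and associated. If, for some constants $d_n$, the variables $(S_n-d_n)/\sqrt n$ are tight along some subsequence, then $\tau^2<\infty$. Moreover, whenever $(V_n)$ is ergodic,
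$$\lim_{n\to\infty}w_n/\sqrt n=2z\tau\in[0,\infty].$$
\end{theorem}

We say that the {\it invariance principle} holds if, for some $c_n>0$ and $\mu_n\in\mathbb R$, the processes $(S_{\lfloor nt\rfloor}-\lfloor nt\rfloor\mu_n)/c_n$ converge weakly in $D([0,1])$ to standard Brownian motion.

\begin{theorem}\label{theo:2.2}
Let $(V_n)$ be stationary, ergodic and associated, with $V_0$ not constant. Then
\begin{equation}\label{eq:2.1}
\limsup_{n\to\infty}\frac{w_{2n}}{w_n}\ge\sqrt2,
\end{equation}
and equality holds if and only if the invariance principle holds. In that case $V_0$ is integrable and one may take $\mu_n=\mu$ and $c_n=w_n/(2z)\sim\sqrt{\pi/2}\,\delta_n$.
\end{theorem}

The normalization $\sqrt{\pi/2}\,\delta_n$ was used for mixing sequences in \cite{DDP}.

Next we define the interval. Let
$$D_n=\max_{1\le i\le n}\Big|S_i-\frac in S_n\Big|,\qquad R_n=\frac{|S_n-n\mu|}{D_n},$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. For self-normalizers of this kind see \cite{Sh,HL}. Given $m\le n$, cut $\lfloor n/m\rfloor$ consecutive blocks of length $m$ from the sample. Let $B_{m,j}=S_{jm}-S_{(j-1)m}$, and let $D_{m,j}$ be the statistic $D_m$ computed from the $j$-th block. Let $\hat\pi_{n,m}(t)$ be the proportion of blocks with $|B_{m,j}-mS_n/n|>tD_{m,j}$, and put
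$$\hat\gamma_{n,m}=\inf\{t\ge0:\hat\pi_{n,m}(t)\le\alpha\}\in[0,\infty].$$
Let $\mathcal G=\{\lfloor e^{\sqrt i}\rfloor:i\ge1\}$, fix any integer $\ell\ge1$, and set (with $\max\emptyset=0$)
\begin{eqnarray}
&&\hat\gamma_n=\frac1\ell+\max\{\hat\gamma_{n,m}\wedge m:\ m\in\mathcal G,\ \ell\le m\le\sqrt n\},\label{eq:2.2}\\
&&I_n=\Big[\frac{S_n-\hat\gamma_nD_n}n,\ \frac{S_n+\hat\gamma_nD_n}n\Big].\label{eq:2.3}
\end{eqnarray}
Thus the logarithmic average over sample lengths used in \cite{TD} is replaced by a maximum.

\begin{theorem}\label{theo:2.3}
Let $(V_n)$ be as in Theorem \ref{theo:2.2} and assume that
\begin{equation}\label{eq:2.4}
\limsup_{n\to\infty}\frac{w_{kn}}{w_n}<k\qquad\text{for some integer }k\ge2.
\end{equation}
Then $V_0$ is integrable and, for every $\ell$,
\begin{equation}\label{eq:2.5}
\liminf_{n\to\infty}\PP(\mu\in I_n)\ge1-\alpha,\qquad |I_n|=O_{\PP}(w_n/n).
\end{equation}
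If in addition $R_n$ converges weakly to a law without atoms, then $\limsup_n\PP(\mu\in I_n)$ tends to $1-\alpha$ as $\ell\to\infty$.
\end{theorem}

\begin{theorem}\label{theo:2.4}
Let $V_n=X_n^2$, where $(X_n)$ is a GARCH($p,q$) process satisfying (\ref{eq:1.3}), with $\xi_0^2$ not constant.
\begin{enumerate}
\item The invariance principle holds if and only if the law of $X_0^2$ is in the domain of attraction of the normal law, that is,
\begin{equation}\label{eq:2.6}
\lim_{x\to\infty}\frac{x^2\,\PP(X_0^2>x)}{\E(X_0^2\wedge x)^2}=0 .
\end{equation}
\item Condition (\ref{eq:2.4}), and hence (\ref{eq:2.5}), holds whenever
\begin{equation}\label{eq:2.7}
\limsup_{x\to\infty}\frac{x\,\E(\xi_0^2-x)_+}{\E(\xi_0^2\wedge x)^2}<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

Condition (\ref{eq:2.7}) is of the type that governs the tightness of Student's statistic for independent data \cite{GGM,G}. It holds if $\E\xi_0^4<\infty$. By Karamata's theorem it also holds if $\PP(\xi_0^2>x)$ is within constant factors of a regularly varying function of index less than $-1$. It is unaffected by rescaling the law of $\xi_0^2$, or by multiplying it with a density bounded away from $0$ and $\infty$. Among conditions with these invariances it cannot be weakened.

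\begin{theorem}\label{theo:2.5}
Let $F$ be a law of $\xi_0^2$ for which (\ref{eq:2.7}) fails. Then no sequence of intervals $I_n$ depending on $V_1,\dots,V_n$ satisfies (\ref{eq:2.5}) for all i.i.d.\ sequences whose marginal law has an $F$-density with values in $[1/2,2]$.
\end{theorem}

These i.i.d.\ sequences are the squares of GARCH processes in which all coefficients except $a_0$ vanish.

\begin{remark}\label{rem:2.6}
The assertions in (\ref{eq:2.5}) hold for each fixed process, and no uniformity is claimed. The length is compared with the error of the sample mean. In a correctly specified parametric model other estimators may converge faster.
\end{remark}

\section{Association}\label{sec:3}

\begin{definition}\label{def:3.1}
\begin{enumerate}
\item A family of random variables is {\it associated} if any two bounded, coordinatewise nondecreasing measurable functions of finitely many of them have nonnegative covariance.
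\item A variable $U=f(V_1,\dots,V_N)$ is a {\it part} of $S_N$ if both $f(v)$ and $v_1+\dots+v_N-f(v)$ are coordinatewise nondecreasing.
\end{enumerate}
\end{definition}

For example, let $g$ be nondecreasing and $1$-Lipschitz and $J\subset\{1,\dots,k\}$. Then $\sum_{j\in J}g(B_{m,j})$ is a part of $S_N$ for every $N\ge km$. Below, $C$ and $c$ denote positive constants which may change from line to line.

\begin{remark}\label{rem:3.2}
The following facts will be used.
\begin{enumerate}
\item Independent variables are associated, and association is preserved by nondecreasing maps and by weak limits \cite{EPW}. Uncorrelated associated variables are independent \cite{NW1}.
\item Newman's theorem \cite{N}: if $\tau^2<\infty$, then $(S_n-n\mu)/\sqrt n$ converges weakly to $N(0,\tau^2)$.
\item Let $(V_n)$ be ergodic and $g$ bounded and nondecreasing. The covariances $\Cov(g(S_m),g(S_{i+m}-S_i))$ are nonnegative and their Ces\`aro means in $i$ tend to $0$. The same is then true along the multiples of $m$. Hence $k^{-1}\sum_{j\le k}g(B_{m,j})\to\E g(S_m)$ in $L_2$.
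\end{enumerate}
\end{remark}

\subsection{Parts of a sum}

\begin{proposition}\label{prop:3.3}
Let $U$ be a part of $S_N$.
\begin{enumerate}
\item If $d$ is a median of $S_N-U$, then for all $x$
$$\PP(U>x-d)\le2\PP(S_N>x),\qquad\PP(U<x-d)\le2\PP(S_N<x).$$
\item If $V_0$ is integrable, then $\E|U-\E U|\le\delta_N$.
\end{enumerate}
\end{proposition}

\begin{proof}
The events $\{U>x-d\}$ and $\{S_N-U\ge d\}$ are increasing, the second has probability at least $1/2$, and together they imply $S_N>x$. The lower tail is treated in the same way. For (2), note that $U$ is a Lipschitz function of $V_1,\dots,V_N$, hence integrable. With $\chi=\operatorname{sign}(U-\E U)$ we have $\Cov(S_N-U,\chi)\ge0$, and so
$\E|U-\E U|=\Cov(U,\chi)\le\Cov(S_N,\chi)\le\delta_N$.
\end{proof}

We record some consequences for integrable $V_0$. The sequence $\delta_n$ is nondecreasing, and it is clearly subadditive. If $f=f(V_1,\dots,V_N)$ is $L$-Lipschitz in each coordinate, then $(S_N\pm f/L)/2$ are parts of $S_N$, a device going back to \cite{N}. Hence
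\begin{equation}\label{eq:3.1}
\E|f-\E f|\le2L\delta_N .
\end{equation}
Apply this to $\sum_{j\le k}\pm B_{m,j}$ and average over the signs. The inequalities of Cauchy--Schwarz and Khintchine give
\begin{equation}\label{eq:3.2}
\sqrt k\,\delta_m\le\E\Big(\sum_{j=1}^k(B_{m,j}-m\mu)^2\Big)^{1/2}\le4\delta_{km}.
\end{equation}
We also need Doob's inequality for associated sums \cite{NW2}:
\begin{equation}\label{eq:3.3}
\lambda\,\PP\Big(\max_{i\le n}|S_i-i\mu|\ge2\lambda\Big)\le\E(|S_n-n\mu|-\lambda)_+\qquad(\lambda>0).
\end{equation}
Indeed, let $\mu=0$ and let $\theta$ be the first $i$ with $S_i\ge2\lambda$. Then
$$\E[S_n-S_\theta;\theta\le n]=\sum_{i<n}\E[V_{i+1};\theta\le i]\ge0,$$
so $2\lambda\PP(\theta\le n)\le\E(S_n-\lambda)_++\lambda\PP(\theta\le n)$. Now add the same bound for $-S_n$.

\begin{proof}[Proof of Theorem \ref{theo:2.1}]
First let $(V_n)$ be ergodic. If $\tau<\infty$, the limit of $w_n/\sqrt n$ is given by Newman's theorem. It remains to show that $\tau<\infty$ if $w_n\le L\sqrt n$ along a subsequence.

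Fix $m$ and $M$. Put $g(x)=(-M)\vee(x\wedge M)$, $G_j=g(B_{m,j})-\E g(S_m)$ and $v=\E G_1^2$. We claim that $v\le162L^2m$, and may assume $v>0$. Let $(G_j')$ be an independent copy of $(G_j)$ and $k=\lfloor n/m\rfloor$. By Proposition \ref{prop:3.3}(1), for each $J\subset\{1,\dots,k\}$ the sum $\sum_{j\in J}G_j$ falls into a nonrandom interval of length $w_n$ with probability at least $1-2\alpha\ge1/3$. Therefore
\begin{equation}\label{eq:3.4}
\PP\Big(\Big|\sum_{j=1}^k\varepsilon_j(G_j-G_j')\Big|\le w_n\Big)\ge\frac19
\end{equation}
for all $\varepsilon_j\in\{0,1\}$, and hence also for independent fair coin tosses $\varepsilon_j$.

Given $G$ and $G'$, the sum in (\ref{eq:3.4}) has independent terms bounded by $4M$ and variance $s_k^2=\frac14\sum_{j\le k}(G_j-G_j')^2$. By the Berry--Esseen theorem, the conditional probability of the event in (\ref{eq:3.4}) is at most $(w_n+CM)/s_k$. Moreover $s_k^2/k\to v/2$ in probability by Remark \ref{rem:3.2}(3). Indeed, $G_j^2$ is a difference of two bounded nondecreasing functions of $B_{m,j}$, and
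$$\E\Big(\sum_{j\le k}G_jG_j'\Big)^2=\sum_{i,j\le k}\Cov(G_i,G_j)^2\le v\sum_{i,j\le k}\Cov(G_i,G_j)=o(k^2).$$
Passing to the limit gives $1/9\le L\sqrt{2m/v}$, which is the claim. As $M\to\infty$, $2v$ increases to $\E(S_m-S_m')^2$, where $S_m'$ is an independent copy of $S_m$. So $S_m\in L_2$ and $\Var(S_m)\le162L^2m$ for all $m$, that is, $\tau<\infty$.

Now assume tightness along a subsequence. Then $w_n=O(\sqrt n)$ along it, and we only have to prove ergodicity. Let $f:\mathbb R^m\to\mathbb R$ be bounded, nondecreasing and $1$-Lipschitz in each coordinate. Then $U_n=m^{-1}\sum_{i=0}^{n-m}f(V_{i+1},\dots,V_{i+m})$ is a part of $S_n$. By Proposition \ref{prop:3.3}(1), $U_n$ is within $O_{\PP}(\sqrt n)$ of a constant along the subsequence. So the almost sure limit of $U_n/n$ is constant. Multiples of such functions $f$ approximate the indicators of all upper orthants, so they span a dense subspace of $L_1$, and ergodicity follows.
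\end{proof}

\subsection{From central quantiles to tails}

In the rest of this section $(V_n)$ is ergodic and $V_0$ is not constant. By Theorem \ref{theo:2.1}, $w_n\to\infty$. The next result bounds the tails of $S_n$ by the central widths of longer sums. Put
$$w_n^*=\inf_{N\ge n}w_N,\qquad W_n=\sum_{j\ge0}2^{-j}w^*_{2^jn}.$$
Both sequences are nondecreasing.

\begin{proposition}\label{prop:3.4}
If $k\,\PP(S_n>x)\le1/2$ for an integer $k\ge1$, then
\begin{equation}\label{eq:3.5}
k\,\E(S_n-x)_+\le W_{kn}.
\end{equation}
The same holds with $-S_n$ in place of $S_n$. In particular, if $W_n<\infty$, then $V_0$ is integrable and $\delta_n\le4W_n$.
\end{proposition}

\begin{proof}
Let $g(y)=(y-x)_+\wedge M$ and $U_i=\sum_{j\le i}g(B_{n,j})$. Let $r_i$ be the least number with $\PP(U_i>r_i)\le\alpha$. For each $N\ge in$, Proposition \ref{prop:3.3}(1) provides an $a$ with $\PP(U_i<a)\le\alpha$ and $\PP(U_i>a+w_N)\le\alpha$. If $\PP(U_i\le t)>\alpha$, then $a\le t$. Thus
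$$\PP(U_i\le t)>\alpha\quad\Longrightarrow\quad r_i\le t+w^*_{in}.$$
Since $\PP(U_k=0)\ge1/2$, we get $r_k\le w^*_{kn}$. By association and stationarity, $\PP(U_{2i}\le2r_i)\ge(1-\alpha)^2>\alpha$, so $r_{2i}\le2r_i+w^*_{2in}$. By induction, $2^{-j}r_{2^jk}\le W_{kn}$ for all $j$. On the other hand $r_i/i\to\E g(S_n)$ by Remark \ref{rem:3.2}(3). Letting $j\to\infty$ and then $M\to\infty$ proves (\ref{eq:3.5}). The proof for $-S_n$ is the same.

Taking $k=1$ and a median $x$ of $S_n$ gives $\E|S_n-x|\le2W_n$. As $W_1\le W_n$, the last assertion follows.
\end{proof}

\begin{proposition}\label{prop:3.5}
Condition (\ref{eq:2.4}) holds if and only if $V_0$ is integrable and, for some $0<H<1$,
\begin{equation}\label{eq:3.6}
\delta_N\le C(N/n)^H\delta_n\qquad(N\ge n\ge1).
\end{equation}
In that case $w_n\asymp\delta_n$ as $n\to\infty$, and
\begin{equation}\label{eq:3.7}
\PP(|S_n-n\mu|>t\delta_n)\le Ct^{-1/H}\qquad(n\ge1,\ t>0).
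\end{equation}
In particular the variables $(S_n-n\mu)/\delta_n$ are uniformly integrable.
\end{proposition}

\begin{proof}
For integrable $V_0$, Markov's inequality gives $w_n\le6\delta_n/\alpha$.

Assume (\ref{eq:2.4}). Then $w_{kn}\le k^Hw_n$ for some $0<H<1$ and all $n\ge n_0$. Using the least power of $k$ which is at least $N/n$, we find $w_N^*\le k(N/n)^Hw_n$ for $N\ge n\ge n_0$. Hence $W_N\le C(N/n)^Hw_n$. Proposition \ref{prop:3.4} yields integrability and (\ref{eq:3.6}) for $n\ge n_0$. Smaller $n$ only affect the constant, because $\delta_n\ge\delta_1>0$.

Conversely, assume (\ref{eq:3.6}). For a large enough fixed $J$ and all $n$,
$$\sum_{j>J}2^{-j}w^*_{2^jn}\le C2^{-J(1-H)}\delta_n\le\delta_n/8 .$$
So $\delta_n\le4W_n\le8w^*_{2^Jn}+\delta_n/2$. For $N\ge2^J$ take $n=\lfloor N/2^J\rfloor$ to obtain $w_N\ge\delta_n/16\ge2^{-J-5}\delta_N$. Thus $w_n\asymp\delta_n$, and (\ref{eq:2.4}) holds for large $k$.

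Finally, (\ref{eq:3.6}) gives $W_{2^jn}\le C2^{jH}\delta_n$. Let $y_j=Q_n(1-2^{-j-1})$, so that $\PP(S_n>y_j)\le2^{-j-1}\le\PP(S_n\ge y_j)$. By (\ref{eq:3.5}) with $k=2^j$,
$$2^{-j-2}(y_{j+1}-y_j)\le\E(S_n-y_j)_+\le2^{-j}W_{2^jn}.$$
Since $|y_0-n\mu|\le2\delta_n$, summation gives $y_j\le n\mu+C2^{jH}\delta_n$. This bounds the upper tail in (\ref{eq:3.7}), and the lower tail is symmetric.
\end{proof}

\subsection{The invariance principle}

Call $x$ a $u$-quantile of $Z$ if $\PP(Z<x)\le u\le\PP(Z\le x)$. Call the difference of a $(1-\alpha/2)$-quantile and an $\alpha/2$-quantile a {\it width} of $Z$. Under weak convergence widths stay bounded, and each of their limit points is a width of the limit law. The only width of $N(0,s^2)$, $s\ge0$, is $2zs$.

\begin{proof}[Proof of Theorem \ref{theo:2.2}]
If the invariance principle holds, the times $t=1$ and $t=1/2$ give $w_{2n}/c_{2n}\to2z$ and $w_n/c_{2n}\to2z/\sqrt2$. Hence $w_{2n}/w_n\to\sqrt2$. It is therefore enough to derive the invariance principle, with the stated normalization, from
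\begin{equation}\label{eq:3.8}
\limsup_{n\to\infty}w_{2n}/w_n\le\sqrt2 .
\end{equation}
Proposition \ref{prop:3.5} applies, and we may assume $\mu=0$. We first show that
\begin{equation}\label{eq:3.9}
(B_{n,j}/\delta_n)_{j\ge1}\text{ converges weakly to an i.i.d.\ $N(0,\pi/2)$ sequence.}
\end{equation}

{\it Step 1: limits at all dyadic scales.} Let $n_i\to\infty$. It suffices to prove (\ref{eq:3.9}) along a subsequence. Choose $l_i\to\infty$ with $2^{l_i}=o(\delta_{n_i})$ and round $n_i$ down to a multiple of $2^{l_i}$. This changes each $B_{n_i,j}$ by $o(\delta_{n_i})$ in $L_1$. So we may assume that for each $l\in\mathbb Z$ the number $2^ln_i$ is eventually an integer.

The ratio $\delta_{2^ln_i}/\delta_{n_i}$ lies between $1$ and $2^l$. By a diagonal argument we may assume that, for every $l\in\mathbb Z$,
$$\Big(\frac{B_{2^ln_i,j}}{2^{l/2}\delta_{n_i}}\Big)_{j\ge1}\Rightarrow Z^l=(Z^l_j)_{j\ge1},\qquad\frac{w_{2^ln_i}}{2^{l/2}\delta_{n_i}}\to\omega_l .$$
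Each $Z^l$ is stationary and associated, $\omega_l$ is a width of $Z_1^l$, and
\begin{equation}\label{eq:3.10}
Z_1^{l+j}\overset{d}{=}2^{-j/2}(Z_1^l+\dots+Z^l_{2^j})\qquad(j\ge0).
\end{equation}
By (\ref{eq:3.8}), $\omega_l$ is nonincreasing in $l$. By Proposition \ref{prop:3.5}, $\E Z_1^l=0$, $\E|Z_1^0|=1$ and $\E|Z_1^l|\le C\omega_l$, with $C$ independent of $l$.

{\it Step 2: independence.} For fixed $l$ the variables in (\ref{eq:3.10}) are bounded in $L_1$. By Theorem \ref{theo:2.1}, $Z^l$ has finite variance and summable covariances. By (\ref{eq:3.10}) and association, $v_l=\Var(Z_1^l)$ is nondecreasing in $l$. Its limit $s^2\in(0,\infty)$ as $l\to\infty$ is the value of $\tau^2$ for every one of the sequences $Z^l$. Newman's theorem gives $\omega_l\to2zs$ as $l\to\infty$.

Let $v_-$ and $\omega_-$ be the limits of $v_l$ and $\omega_l$ as $l\to-\infty$. Since $v_l\le s^2$, the sequences $Z^l$ converge weakly, along some subsequence $l\to-\infty$, to a stationary associated sequence $(Y_j)$. By (\ref{eq:3.10}) and Fatou's lemma, $2^{-j/2}(Y_1+\dots+Y_{2^j})$ has variance at most $v_-$ and has $\omega_-$ as a width, for every $j$. Newman's theorem for $(Y_j)$ gives $\omega_-\le2z\sqrt{v_-}$. Altogether
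$$2zs\le\omega_l\le\omega_-\le2z\sqrt{v_-}\le2z\sqrt{v_l}\le2zs .$$
So $\omega_l=2zs$ and $v_l=s^2$ for all $l$. The latter means that the terms of $Z^l$ are uncorrelated, hence independent.

{\it Step 3: normality.} By (\ref{eq:3.10}), $Z_1^0$ is infinitely divisible. By Kolmogorov's formula its characteristic function is $e^{\phi}$, where
$$\phi(t)=\int(e^{itx}-1-itx)\,x^{-2}\,K(dx)$$
and $K$ is a measure of mass $s^2$. The characteristic exponent of $Z_1^{-j}$ is $2^{-j}\phi(2^{j/2}t)$. By dominated convergence it tends to $-K(\{0\})t^2/2$ as $j\to\infty$. Since $\omega_{-j}=2zs$, it follows that $K(\{0\})=s^2$. Thus $Z_1^0$ is normal, and $\E|Z_1^0|=1$ gives $s^2=\pi/2$. This proves (\ref{eq:3.9}).

{\it Step 4: paths.} Put $c_n=\sqrt{\pi/2}\,\delta_n$. By (\ref{eq:3.9}), $w_n\sim2zc_n$. By (\ref{eq:3.9}) and uniform integrability, $c_{kn}/c_n\to\sqrt k$ for each $k$. Also $c_{n+1}/c_n\to1$, because $0\le\delta_{n+1}-\delta_n\le\delta_1$. Hence (\ref{eq:3.9}), applied to blocks of length $m=\lceil n/k\rceil$, shows that $S_{\lfloor nt\rfloor}/c_n$ converges to Brownian motion jointly at the times $t=1/k,\dots,k/k$. By (\ref{eq:3.3}) and uniform integrability, with $\zeta$ standard normal,
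$$\limsup_{n\to\infty}\PP\Big(\max_{0\le j<k}\max_{i\le m}|S_{jm+i}-S_{jm}|\ge2\epsilon c_n\Big)\le\frac k\epsilon\,\E\Big(\frac{|\zeta|}{\sqrt k}-\epsilon\Big)_+ .$$
The right side tends to $0$ as $k\to\infty$. This gives tightness with continuous limits and completes the proof.
\end{proof}

\section{Resampling}\label{sec:4}

\subsection{The self-normalized statistic}

\begin{proposition}\label{prop:4.1}
Let $(V_n)$ be stationary and associated, with $V_0$ integrable and not constant. For integers $1\le k\le n$ and $m=\lfloor n/k\rfloor$,
\begin{equation}\label{eq:4.1}
\PP\big(R_n\le k,\ D_n\ge\delta_m/6\big)\ge1-\frac{12\,\delta_n}{k\,\delta_m}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mu=0$. The variable $U=\sum_{j\le k}(B_{m,j})_+$ is a part of $S_n$, and $\E U=k\delta_m/2$. Since $|B_{m,j}-mS_n/n|\le2D_n$, we have $U\le2kD_n+|S_n|$. By Proposition \ref{prop:3.3}(2) and Markov's inequality,
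$$|U-\E U|+|S_n|\le k\delta_m/6$$
with at least the probability stated. On this event $2kD_n\ge k\delta_m/3$, and therefore $|S_n|\le k\delta_m/6\le kD_n$.
\end{proof}

Under (\ref{eq:3.6}) the error term in (\ref{eq:4.1}) is at most $Ck^{H-1}$. Also $\delta_m\ge\delta_n/(2k)$. Together with (\ref{eq:3.3}) this shows that, as $n\to\infty$,
\begin{equation}\label{eq:4.2}
R_n=O_{\PP}(1),\qquad\delta_n/D_n=O_{\PP}(1),\qquad D_n/\delta_n=O_{\PP}(1).
\end{equation}

\subsection{Resampling over many block lengths}

\begin{proof}[Proof of Theorem \ref{theo:2.3}]
By Proposition \ref{prop:3.5} we may assume $\mu=0$ and use (\ref{eq:3.6}).

{\it Step 1: the block frequencies.} Fix $t\ge0$ and $\epsilon>0$. Put $\Delta_m(t)=(|S_m|-tD_m)/\delta_m$, and let $\Delta_{m,j}(t)$ be the same statistic for the $j$-th block. We claim that with probability tending to $1$, simultaneously for all $m\in\mathcal G$ with $m\le\sqrt n$,
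\begin{equation}\label{eq:4.3}
\PP(\Delta_m(t)>2\epsilon)-\epsilon\le\hat\pi_{n,m}(t)\le\PP(\Delta_m(t)>-2\epsilon)+\epsilon .
\end{equation}
Choose $1/\epsilon$-Lipschitz functions $\chi_\pm$ with
$$\one_{(2\epsilon,\infty)}\le\chi_-\le\one_{(\epsilon,\infty)},\qquad\one_{(-\epsilon,\infty)}\le\chi_+\le\one_{(-2\epsilon,\infty)}.$$
Let $k=\lfloor n/m\rfloor$ and $f_\pm=k^{-1}\sum_{j\le k}\chi_\pm(\Delta_{m,j}(t))$. If $m|S_n|/n\le\epsilon\delta_m$, then $f_-\le\hat\pi_{n,m}(t)\le f_+$. The statistic $D_m$ is $1$-Lipschitz in each observation, so $f_\pm$ is Lipschitz in each observation with constant $(1+t)/(k\epsilon\delta_m)$. By (\ref{eq:3.1}) and (\ref{eq:3.6}),
$$\E|f_\pm-\E f_\pm|+\E\frac{m|S_n|}{n\delta_m}\le C\,\frac{m\delta_n}{n\delta_m}\le Cn^{-(1-H)/2},$$
where $C$ depends on $t$ and $\epsilon$. There are $O(\log^2n)$ values of $m$, so Markov's inequality and a union bound prove the claim.

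{\it Step 2: coverage.} Let $\gamma_m=\inf\{t\ge0:\PP(R_m>t)\le\alpha\}$. By (\ref{eq:4.2}), $\limsup\gamma_m<\infty$. Hence
$$\gamma=\sup\{\gamma_m\wedge m:\ m\in\mathcal G,\ m\ge\ell\}<\infty,$$
and $\PP(R_N>\gamma)\le\alpha$ for all large $N\in\mathcal G$. If $m\in\mathcal G$ is fixed and $0\le t<\gamma_m$, then $\PP(\Delta_m(t)>0)>\alpha$. So (\ref{eq:4.3}) with small $\epsilon$ shows that $\PP(\hat\gamma_{n,m}\ge t)\to1$. It follows that
\begin{equation}\label{eq:4.4}
\PP\big(\hat\gamma_n\ge\gamma+1/(2\ell)\big)\to1 .
\end{equation}
Let $N$ be the largest element of $\mathcal G$ not exceeding $n$. Then $N/n\to1$, so $\delta_{n-N}=o(\delta_n)$ by (\ref{eq:3.2}), where $\delta_0=0$. By (\ref{eq:3.3}), $\max_{N\le i\le n}|S_i-S_N|=o_{\PP}(\delta_n)$. Consequently both $S_n-S_N$ and $D_n-D_N$ are $o_{\PP}(\delta_n)$, and $R_n-R_N\to0$ in probability by (\ref{eq:4.2}). With (\ref{eq:4.4}) we conclude that
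$$\PP(\mu\notin I_n)=\PP(R_n>\hat\gamma_n)\le\PP(R_N>\gamma)+o(1)\le\alpha+o(1).$$

{\it Step 3: length.} Take any $t$ with $\limsup_m\PP(R_m>t)<\alpha$, and any $t'>t$. Then
$$\PP(\Delta_m(t')>-2\epsilon)\le\PP(R_m>t)+\PP\big((t'-t)D_m<2\epsilon\delta_m\big).$$
By (\ref{eq:4.2}) we can choose $\epsilon$ and $m_1$, independently of $\ell$, so that the right side is at most $\alpha-\epsilon$ for $m\ge m_1$. By (\ref{eq:4.3}), with probability tending to $1$ we have $\hat\gamma_{n,m}\le t'$ for all $m\in\mathcal G\cap[m_1,\sqrt n]$, and then $\hat\gamma_n\le1+\max(t',m_1)$. Hence $|I_n|=O_{\PP}(\delta_n/n)=O_{\PP}(w_n/n)$.

If $\ell\ge m_1$, the same argument gives $\PP(\hat\gamma_n\le t'+1/\ell)\to1$. If $R_n\Rightarrow R$ and $R$ has no atoms, then $\limsup_n\PP(\mu\in I_n)\le\PP(R\le t'+1/\ell)$. The numbers $t<t'$ can be chosen so that $\PP(R\le t')$ is arbitrarily close to $1-\alpha$. This proves the last assertion.
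\end{proof}

\section{Inference on the variance of GARCH($p,q$) processes}\label{sec:5}

\subsection{The size of the error}

Write $\eta_n=\xi_n^2$ and $V_n=X_n^2$. Solving (\ref{eq:1.2}) for $\sigma_n^2$ gives
\begin{equation}\label{eq:5.1}
V_n=\eta_n\sigma_n^2,\qquad\sigma_n^2=(1-A)\mu+\sum_{j\ge1}\beta_jV_{n-j},
\end{equation}
with $\beta_j\ge0$ and $A=\sum_j\beta_j<1$. Iteration expresses $\sigma_n^2$ as a convergent series of products of $\eta_{n-1},\eta_{n-2},\dots$ with nonnegative coefficients \cite{GKL}. So $(V_n)$ and $(\sigma_n^2)$ are ergodic, and they are associated by Remark \ref{rem:3.2}(1). Since $\eta_0$ is not constant, neither is $V_0$. We use nothing else about the model, so Theorem \ref{theo:2.4} holds for every ARCH($\infty$) process of the form (\ref{eq:5.1}).

For an integrable variable $Y\ge0$ and $x>0$ put
$$u_Y(x)=\E(1\wedge Y/x)^2,\qquad e_Y(x)=\E(Y/x-1)_+ .$$
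We omit the index when $Y=V_0$. Condition (\ref{eq:2.7}) says that $e_\eta=O(u_\eta)$ at infinity. Let $\Psi(y)=(1\wedge y)^2+2(y-1)_+$ and
$$\psi(x)=\E\Psi(V_0/x)=u(x)+2e(x).$$
This function is continuous and decreases strictly from $\infty$ to $0$. Define $x_n\uparrow\infty$ by $n\psi(x_n)=1$. This is a version of Klass's norming sequence for independent sums \cite{K}.

\begin{proposition}\label{prop:5.1}
One has $\delta_n\le2x_n/(1-A)$. If $e=O(u)$ at infinity, then (\ref{eq:2.4}) holds and $w_n\asymp\delta_n\asymp x_n$.
\end{proposition}

\begin{proof}
Let $\mathcal F_i=\sigma(\xi_j:j\le i)$ and $\nu_i=V_i-\E(V_i|\mathcal F_{i-1})=V_i-\sigma_i^2$. By (\ref{eq:5.1}),
\begin{equation}\label{eq:5.2}
S_n-n\mu=\sum_{i=1}^n\nu_i+\sum_{j\ge1}\beta_j\sum_{i=1}^n(V_{i-j}-\mu).
\end{equation}
Hence $(1-A)\delta_n\le\E|\sum_{i\le n}\nu_i|$. Split $V_i$ into $V_i\wedge x_n$ and $(V_i-x_n)_+$, and estimate the two resulting martingales in $L_2$ and in $L_1$ respectively. This gives
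$$\E\Big|\sum_{i\le n}\nu_i\Big|\le x_n\Big(\sqrt{nu(x_n)}+2ne(x_n)\Big)\le2x_n .$$

Now assume that $u(x)\ge\kappa\psi(x)$ for some $\kappa>0$ and all large $x$. The variable $Y=\sum_{i\le n}(1\wedge V_i/x_n)^2$ has mean at least $\kappa$ for large $n$. By (\ref{eq:3.1}), $\E|Y-\E Y|\le4\delta_n/x_n$. By both inequalities in (\ref{eq:3.2}) with $m=1$,
$$\E\sqrt Y\le(4\delta_n+\mu\sqrt n)/x_n\le C\delta_n/x_n .$$
Since $\sqrt{\E Y}\le\E\sqrt Y+(\E|Y-\E Y|)^{1/2}$, we get $\delta_n\ge cx_n$.

The identity $y\Psi'(y)=\Psi(y)+(1\wedge y)^2$ shows that $-x\psi'(x)=\psi(x)+u(x)\ge(1+\kappa)\psi(x)$ for large $x$. So $x^{1+\kappa}\psi(x)$ is eventually nonincreasing, and $x_N\le(N/n)^{1/(1+\kappa)}x_n$ for $N\ge n$ and $n$ large. Thus (\ref{eq:3.6}) holds and Proposition \ref{prop:3.5} applies.
\end{proof}

\subsection{Estimation using Theorem \ref{theo:2.3}}

\begin{proof}[Proof of Theorem \ref{theo:2.4}(2)]
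By (\ref{eq:2.7}) and continuity, $e_\eta(y)\le Ku_\eta(y)$ for some $K$ and all $y\ge1$. Let $x\ge\mu$. By (\ref{eq:5.1}), $(\sigma_0^2-x)_+\le\sum_j\beta_j(V_{-j}-x)_+$. Also
$$(V_0-x)_+\le\big(\eta_0(\sigma_0^2\wedge x)-x\big)_++\eta_0(\sigma_0^2-x)_+ .$$
Divide by $x$ and take expectations, using the independence of $\eta_0$ and $\sigma_0$:
$$e(x)\le\E\,e_\eta\Big(\frac x{\sigma_0^2\wedge x}\Big)+Ae(x)\le K\,\E\,u_\eta\Big(\frac x{\sigma_0^2\wedge x}\Big)+Ae(x)\le Ku(x)+Ae(x).$$
Hence $e(x)\le Ku(x)/(1-A)$, and Proposition \ref{prop:5.1} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:2.5}]
We combine a perturbation of the tail, as in \cite{BS}, with a category argument, as in \cite{DP}. Let $\mathcal N$ be the set of probability densities $f$ with respect to $F$ such that $1/2\le f\le2$. It is a complete metric space in the norm of $L_1((1+v)F(dv))$. Write $\PP_f$ for the corresponding i.i.d.\ law and $\mu(f)$ for its mean.

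Choose $y_i\to\infty$ with $e_\eta(y_i)/u_\eta(y_i)\to\infty$, and let $n_i=\lfloor\alpha/(10u_\eta(y_i))\rfloor$. Under any $\PP_f$, the probability that one of $V_1,\dots,V_{n_i}$ exceeds $y_i$ is at most $\alpha/5$. The variance of $\sum_{j\le n_i}V_j\wedge y_i$ is at most $\alpha y_i^2/5$. By Chebyshev's inequality, $w_{n_i}\le2y_i$.

Suppose that (\ref{eq:2.5}) holds for all $f\in\mathcal N$. Let $\hat\mu_i$ be the midpoint of $I_{n_i}$, or $0$ if there is none. Since $1-\alpha\ge2/3$, the sets
$$\mathcal N_M=\big\{f:\ \PP_f(|\hat\mu_i-\mu(f)|\le My_i/n_i)\ge3/5\ \text{ for all }i\ge M\big\},\qquad M\in\mathbb N,$$
cover $\mathcal N$. They are closed, because $\mu(f)$ is continuous in $f$ and so is the law of a finite sample in total variation. By Baire's theorem some $\mathcal N_M$ has an interior point $f$. After mixing $f$ slightly with the constant density $1$, we may assume $1/2+\theta\le f\le2-\theta$ for some $0<\theta<1$.

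Let $\pi_i=F((y_i,\infty))\le u_\eta(y_i)$ and $f_i=f+\theta(\one_{(y_i,\infty)}-\pi_i)$. Then $f_i\to f$ in $\mathcal N$, so $f_i\in\mathcal N_M$ for large $i$. Since $F$ has mean $1$, for large $i$ we also have
$$\mu(f_i)-\mu(f)=\theta\int_{v>y_i}(v-1)\,F(dv)\ge\theta y_ie_\eta(y_i)>2My_i/n_i .$$
So the events defining $\mathcal N_M$ for $f$ and for $f_i$ are disjoint. The two laws of $(V_1,\dots,V_{n_i})$ then differ by at least $1/5$ in total variation. But they differ by at most $n_i\pi_i\le1/30$, a contradiction.
\end{proof}

\subsection{Normal approximation using Theorem \ref{theo:2.2}}

\begin{proof}[Proof of Theorem \ref{theo:2.4}(1)]
Assume the invariance principle. By Theorem \ref{theo:2.2} and Proposition \ref{prop:5.1}, $\max_{i\le n}V_i=o_{\PP}(\delta_n)=o_{\PP}(x_n)$. So $U=\sum_{i\le n}(V_i-x_n/2)_+$ vanishes with probability tending to $1$. As $U$ is a part of $S_n$,
$$\PP(U=0)\,\E U=\Cov(U,\one_{\{U>0\}})\le\Cov(S_n,\one_{\{U>0\}})=o(\delta_n),$$
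by the uniform integrability in Proposition \ref{prop:3.5}. Thus $n\E(V_0-x_n/2)_+=o(x_n)$. This implies $n\PP(V_0>x_n)\to0$ and $ne(x_n)\to0$, so $nu(x_n)\to1$. For $x_n\le x\le x_{n+1}$ we obtain
$$\PP(V_0>x)/u(x)\le\PP(V_0>x_n)/u(x_{n+1})\to0,$$
which is (\ref{eq:2.6}).

Conversely, (\ref{eq:2.6}) implies $e=o(u)$, a standard property of the domain of attraction of the normal law (\cite{F}, Section XVII.5). By Proposition \ref{prop:5.1}, $w_n\asymp\delta_n\asymp x_n$. Since $u(\epsilon x)\le\epsilon^{-2}u(x)$, we have $ne(\epsilon x_n)\to0$ for each $0<\epsilon<1$. Hence there are $y_n=o(x_n)$ with $n\E(V_0-y_n)_+=o(x_n)$. Put
$$\nu_{n,i}=V_i\wedge y_n-\E(V_i\wedge y_n|\mathcal F_{i-1}).$$
Let $N=n$ or $N=2n$. In (\ref{eq:5.2}) for $S_N$, the $j$-th inner sum differs from $S_N-N\mu$ by at most $2\delta_{j\wedge N}$ in $L_1$. Moreover $\sum_j\beta_j\delta_{j\wedge N}=o(\delta_N)$ by dominated convergence. Therefore
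\begin{equation}\label{eq:5.3}
(1-A)(S_N-N\mu)=\sum_{i=1}^N\nu_{n,i}+o_{\PP}(x_n).
\end{equation}
The martingale differences $\nu_{n,i}$ are bounded by $y_n$. Their conditional variances are $h_n(\sigma_i^2)$, where $h_n(s)=\Var(s\eta_0\wedge y_n)$. This function is the difference of two nondecreasing $2y_n$-Lipschitz functions of $s\ge0$, so it is $2y_n$-Lipschitz. By (\ref{eq:5.1}), $\E|\sum_{i\le N}(\sigma_i^2-\mu)|\le\delta_N$. Applying (\ref{eq:3.1}) to the associated sequence $(\sigma_i^2)$ gives
$$\E\Big|\sum_{i=1}^Nh_n(\sigma_i^2)-N\E h_n(\sigma_0^2)\Big|\le4y_n\delta_N=o(x_n^2).$$
For large $n$ we have $n\E h_n(\sigma_0^2)/x_n^2\le nu(x_n)\le1$. Consider a subsequence along which the left side tends to some $\rho^2$. The martingale central limit theorem (\cite{HH}, Corollary 3.1) applies, since the differences are uniformly negligible and the sum of the conditional variances converges in probability. So (\ref{eq:5.3}), divided by $x_n$, tends to $N(0,\rho^2)$ for $N=n$ and to $N(0,2\rho^2)$ for $N=2n$. Here $\rho>0$ because $w_n\ge cx_n$. It follows that $w_{2n}/w_n\to\sqrt2$, and Theorem \ref{theo:2.2} completes the proof.
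\end{proof}

\section{Examples}\label{sec:6}

{\it Student and Pareto innovations.} These are the families simulated in \cite{TD}. After standardization they satisfy (\ref{eq:2.7}) as soon as the number of degrees of freedom, or the shape parameter, exceeds $2$. So the one interval (\ref{eq:2.3}) satisfies (\ref{eq:2.5}) for all of them, for all orders $p,q$ and for all coefficients obeying (\ref{eq:1.3}).

\smallskip
{\it Bounded innovations.} Let $\xi_0^2$ equal $4$ with probability $1/4$ and $0$ otherwise, and let $\sigma_n^2=1+\frac34X_{n-1}^2$. Then
$$\PP\big(X_0^2=2(3^j-1)\big)=\tfrac34\,4^{-j}\qquad(j\ge0).$$
The tail of $X_0^2$ is of order $x^{-r}$ with $r=\log4/\log3\in(1,2)$, but it is not regularly varying. Here (\ref{eq:2.5}) holds, and $w_n\asymp n^{1/r}$ by Proposition \ref{prop:5.1}. A length of order $n^{1/\mathfrak p-1}$ differs from $w_n/n$ by a power of $n$ unless $\mathfrak p=r$. The example also shows that the hypothesis $X_0\in L_2$ in Theorem 2.1 of \cite{TD} has to be read as $\E X_0^4<\infty$, as in the abstract of that paper.

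\smallskip
{\it No limit law.} Let the $V_n$ be independent, with the law of $X_0^2$ from the previous example. This law lies in no domain of attraction, so $S_n$ has no nondegenerate limit under any affine normalization. Nevertheless Theorem \ref{theo:2.4}(2) applies with $A=0$, and (\ref{eq:2.5}) holds.

\smallskip
{\it Augmented GARCH processes.} Suppose, as in \cite{TD}, that the process is stationary and that $\sigma_n^2$ is a nondecreasing function of $\sigma_{n-1}^2$ and $\xi_{n-1}^2$. If $\sigma_1$ is independent of $(\xi_n)_{n\ge1}$, the squares $X_n^2$ are nondecreasing functions of independent variables and hence associated. By Theorem \ref{theo:2.1}, the summability of covariances assumed in Theorem 2.3 of \cite{TD} is then also necessary for asymptotic normality at scale $\sqrt n$.

\smallskip
{\it Long memory.} A stationary Gaussian sequence with nonnegative covariances is associated \cite{P}. If $\Cov(V_0,V_k)\sim ck^{2H-2}$ with $1/2<H<1$, then $w_{2n}/w_n\to2^H$. The sums are normal and Theorem \ref{theo:2.3} applies, but there is no Brownian limit. This is why Theorem \ref{theo:2.2} concerns the invariance principle and not only the law of $S_n$.

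\end{document}
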